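# Convergence and Failure of Davidon's Quasi-Newton Updates Restricted to Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidon's 1975 minimization method confines each quasi-Newton update to a moving plane, and so terminates on quadratics without exact line searches. We study it on uniformly convex functions, with a deterministic Wolfe line search that tries the unit step first. With the restricted BFGS, restricted DFP or optimally conditioned update, it can converge to a point other than the minimizer. This happens in every dimension $n\ge3$, on $C^\infty$ functions arbitrarily close to $\frac12|x|^2$, starting from the exact Hessian, and with every matrix positive definite. If the Wolfe steps may be chosen freely, it happens for every deterministic choice of update within the plane. Suppose, on the other hand, that the Hessian is Lipschitz and that the matrices and their inverses stay bounded. Then the restricted BFGS and DFP updates give errors at most $\exp(-k^2/C)$, and the power $k^2$ is sharp for $n\ge3$, while optimal conditioning gives R-order greater than one. Given bounds on the eigenvalues of the Hessian, a restart test secures these rates from every starting point and keeps quadratic termination.

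## 1. Introduction.

The BFGS method has a satisfactory theory on smooth uniformly convex functions. With Wolfe line searches it converges from every starting point, and superlinearly if the unit step is tried first (Powell (1976)). The same holds in the convex Broyden class away from the DFP update (Byrd, Nocedal and Yuan (1987)). Without exact line searches, however, these methods do not in general terminate on quadratics.

Davidon (1975) obtained termination by allowing the matrix to change only within a plane, chosen so as to protect earlier secant information; see also Powell (1977). One parameter remains free, and he selected it by optimal conditioning. Schnabel (1978) showed that Davidon's family contains two least change updates, the restricted DFP and the restricted BFGS. On this ground, and on the evidence of numerical tests, he favored them over optimal conditioning. He also questioned whether Davidon's subspace suits nonquadratic functions.

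Two questions follow. Does the restriction preserve the convergence of the BFGS method? And what does it gain when the function is not quadratic? We know of no earlier answer to either.

The answer to the first is no. Theorem 3.2 shows that the restricted BFGS, restricted DFP and optimally conditioned methods can all converge to a nonstationary point of a nearly quadratic function, whichever standard line search is used. Theorem 3.4 shows that no rule for the free parameter gives convergence under all Wolfe steps. The closest earlier result is the nonconvergence example of Liu, Wang, Wen, Zhang and Yuan (2026) for the ordinary DFP method. Counterexamples for the ordinary BFGS method, such as that of Dai (2002), use nonconvex functions. Like Dai, and like Liu, Li and Wen (2026), we construct the iterates and then interpolate a function.

The answer to the second depends on the update. For a Lipschitz Hessian and matrices that stay bounded with their inverses, Theorems 4.1 and 4.3 show that the least change updates have the worst-case rate $\exp(-\Theta(k^2))$ when $n\ge3$, whereas optimal conditioning converges doubly exponentially. Corollary 4.2 enforces the boundedness by restarts. For comparison, the bounds of Rodomanov and Nesterov (2021a) for the ordinary BFGS method have the form $\exp(-k\log k/C)$. Rodomanov and Nesterov (2021b) reach $\exp(-k^2/C)$, and Kumada, Marumo and Takeda (2026) reach a doubly exponential rate, with updates that use second derivatives. Those results have explicit constants, while ours are asymptotic.

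Section 2 defines the method. Section 3 contains the counterexamples and Section 4 the rates. In Section 5 we discuss the consequences for the choice of update.

## 2. Mathematical Background.

We work with a positive definite approximation $H=B^{-1}$ to the inverse Hessian. Let $g=\nabla f(x)$, and let a bar denote the next value of a quantity. Put

$$s=\bar x-x=-\alpha Hg,\qquad y=\bar g-g,\qquad v=s-Hy.$$

*Definition 2.1.* Let $v\ne0$, and let $U$ be a subspace of dimension one or two containing $v$. A *$U$-update* of $H$ is a symmetric matrix $\bar H$ such that $\bar Hy=s$ and the range of $\bar H-H$ lies in $U$. Let $\hat s$ be the projection of $s$ onto $U$ in the metric $B$, and put

$$\hat y=y-B(s-\hat s),\qquad a=\langle \hat y,H\hat y\rangle,\quad b=\langle\hat s,\hat y\rangle,\quad c=\langle\hat s,B\hat s\rangle .$$

In the notation of Schnabel (1978), $\bar B-B$ vanishes on $Z=(BU)^\perp$. Since $v=\hat s-H\hat y\in U$,

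$$b-a=\langle v,y\rangle,\qquad b-c=\langle s,y\rangle-\langle s,Bs\rangle,\qquad b^2\le ac,\qquad c\le\langle s,Bs\rangle. \tag{2.1}$$

The following facts are known from Davidon (1975) and Schnabel (1978).

**LEMMA 2.2.** *A positive definite $U$-update exists if and only if $b>0$. Suppose that $b>0$ and $\dim U=2$, and let $\bar u$ span $U\cap y^\perp$. Then the $U$-updates form a line with direction $\bar u\bar u^T$. The positive definite ones are determined by, and increase with, $D=\det\bar H/\det H\in(0,\infty)$.*

*Proof.* Take coordinates in which $H=I$. A $U$-update is the identity on $U^\perp$, maps $U$ into itself, and sends $\hat y$ to $\hat s$. So $b>0$ is necessary. If $b>0$, its restriction to $U$ is $\hat s\hat s^T/b+\delta\bar u\bar u^T$, where the last term is absent if $\dim U=1$. For $|\bar u|=1$ the determinant is $\delta b/a$. ∎

The restricted DFP update has $D=b/a$, and the restricted BFGS update has $D=c/b$. The *convex class* is given by $b/a\le D\le c/b$. The symmetric rank-one (SR1) update $H+vv^T/\langle v,y\rangle$ has $D=(c-b)/(b-a)$. Davidon's *optimally conditioned* update has

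$$D=\frac ca\quad\text{if } b\le\frac{2ac}{a+c},\qquad D=\frac{c-b}{b-a}\quad\text{otherwise}. \tag{2.2}$$

All of these coincide when $\dim U=1$.

**LEMMA 2.3.** *Let $b>0$, and let the update be in the convex class or optimally conditioned.*

(i) *$D\le 2c/b$.*

(ii) *If $a<b$, then $1<D\le(c-b)/(b-a)$.*

(iii) *Suppose that $H=I+\gamma uu^T$, $|u|=1$, $y=s$, $\gamma\langle u,s\rangle\neq0$, and $U$ is a plane containing $u$. Take $|\bar u|=1$ and put $S=1-\langle u,\bar u\rangle^2$. Then $S\ge\langle u,s\rangle^2/|s|^2$, and $\bar H=I+\bar\gamma\bar u\bar u^T$, where*

$$\frac{\bar\gamma}{\gamma}\ \text{ lies between }\ 1-S\ \text{ and }\ \frac{1-S}{1+\gamma S}\quad\text{in the convex class}, \tag{2.3}$$

$$\frac{\bar\gamma}{\gamma}=\frac{\max(1-2S,0)}{1+\gamma S}\quad\text{under optimal conditioning}. \tag{2.4}$$

*Proof.* For the convex class, (i) and (ii) follow from $b^2\le ac$.

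In the first case of (2.2) we have $b\le2a$, which gives (i). If $a<b$, then $a<c$, and $b(a+c)\le2ac$ is equivalent to the upper bound in (ii).

In the second case $b$ lies strictly between $a$ and $c$. If $c<b<a$, then $D\le b/a\le c/b$. If $a<b<c$, then $2ac<b^2+bc$, which is (i), and $D-1=\langle v,Bv\rangle/(b-a)>0$.

In (iii), $I$ is a $U$-update, so $\bar H$ has the stated form and $D=(1+\bar\gamma)/(1+\gamma)$. Both $\hat s$ and $\hat y$ equal the orthogonal projection of $s$ onto $U$, and $S=\langle u,s\rangle^2/|\hat s|^2$. Hence

$$\frac ab=1+\gamma S,\qquad \frac cb=1-\frac{\gamma S}{1+\gamma},\qquad 2-\frac ba-\frac bc=\frac{\gamma^2S(1-2S)}{(1+\gamma S)(1+\gamma-\gamma S)} .$$

Substitution gives (2.3) and (2.4). ∎

*Definition 2.4.* *Davidon's method* starts from $x_0$, $H_0$ and $u_0=H_0g_0$. After each step it takes

$$U=\operatorname{span}\{u,v\},\qquad \bar u=\langle v,y\rangle u-\langle u,y\rangle v,$$

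and a *rule* selects a positive definite $U$-update. If $v=0$, then $\bar H=H$. A rule may be any function of the history, that is, of the iterates, function values, gradients and matrices so far. A step is *regular* if $\dim U=2$ and $b>0$, and a run is regular if all its steps are.

Only the direction of $u$ matters, and we rescale it freely. A regular run does not depend on how an implementation treats dependent vectors or a loss of positive definiteness. We shall use the observation that

$$U=\operatorname{span}\{u,\ s-Gy\}\quad\text{whenever } G-H \text{ is a multiple of } uu^T. \tag{2.5}$$

*Definition 2.5.* Fix $0<c_1<\frac12$ and $c_1<c_2<1$. A *standard line search* determines $\alpha$ from the history and the restriction of $f$ to the search ray. Its step satisfies the Wolfe conditions

$$f(\bar x)\le f(x)+c_1\langle g,s\rangle,\qquad \langle\bar g,s\rangle\ge c_2\langle g,s\rangle . \tag{2.6}$$

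It returns $\alpha=1$ whenever the unit step satisfies the first condition and $|\langle\bar g,s\rangle|\le c_2|\langle g,s\rangle|$.

The updates and the conditions (2.6) are invariant under affine changes of variables, so we may calculate in any convenient coordinates.

## 3. Failure of the Restricted Updates.

Fix $n\ge3$, a starting point $x_0\ne0$ in $R^n$, an integer $m\ge2$, and $0<\varepsilon_0\le\frac12$. Call $f\in C^\infty(R^n)$ *nearly quadratic* if $f-\frac12|x|^2$ is supported in $|x|\le|x_0|/2$ and its derivatives of orders $0,\dots,m$ have norm at most $\varepsilon_0$. The eigenvalues of $\nabla^2f$ then lie in $[1-\varepsilon_0,1+\varepsilon_0]$. All our examples start with $H_0=I=\nabla^2f(x_0)^{-1}$.

We begin with $\frac12|x|^2$ and, as the run proceeds, add corrections of the form

$$\xi\mapsto\chi(\xi)\left[\langle e,\xi-\bar x\rangle+\tfrac12\langle\xi-\bar x,(A'-A)(\xi-\bar x)\rangle\right]. \tag{3.1}$$

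Here $\bar x$ is the newest iterate. The smooth cutoff $\chi$ equals one on a convex neighborhood of $\bar x$ on which the present function is quadratic with Hessian $A$. The correction preserves the value at $\bar x$, adds $e$ to the gradient there, and changes the local Hessian to $A'$.

The $j$th correction is *allowed* if its $C^{m+j}$ norm is at most $2^{-j}\varepsilon_0$. For a given $\chi$ this holds when $e$ and $A'-A$ are small enough. The limit function is then nearly quadratic.

Iterates already constructed, and certain search lines, are *frozen*: later corrections vanish near them. This ensures that the run we construct is the run on the limit function.

*Definition 3.1.* A stage is *prepared*, with matrix $A$ and radius $\rho$, if the following holds. The closed ball of radius $\rho$ about $x-Hg$ in the metric $A$ misses the frozen set, which includes $x$. The present function is quadratic with Hessian $A$ on a convex set containing $x$ and this ball.

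One kind of step occurs several times. In coordinates where $A=I$, suppose that $H=I+\gamma uu^T$ and $\langle u,s\rangle\ne0$. Let $y=s+e$, with $e$ small and not parallel to $u$. By (2.5), $U=\operatorname{span}\{u,e\}$, and

$$J=I-\frac{eu^T+ue^T}{\langle u,y\rangle}+\frac{\langle e,y\rangle uu^T}{\langle u,y\rangle^2}=I+O(|e|) \tag{3.2}$$

is a positive definite $U$-update. Thus the step is regular. If we take $A'=J^{-1}$ in (3.1), then under every rule $\bar H-A'^{-1}$ is a multiple of $\bar u\bar u^T$.

**THEOREM 3.2.** *Let a standard line search be given, together with a rule satisfying $D\le Kc/b$ for some constant $K$. Then there is a nearly quadratic $f$ on which Davidon's method has an infinite regular run converging to a point where $\nabla f\ne0$.*

By Lemma 2.3(i), this covers the convex class and optimal conditioning.

The idea is that a very small change of gradient can make $b$ arbitrarily small. The next matrix then has one very large and one very small eigenvalue. The following step removes the large one, but the small one survives.

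Call a prepared stage a *$\tau$-trap* if

$$H=A^{-1}-(1-\eta)uu^T,\qquad\langle u,Au\rangle=1,\qquad z:=\langle u,g\rangle\ne0,\qquad \eta(|z|+z^2)\le\tau .$$

Note that $\eta=\det(AH)>0$.

**LEMMA 3.3.** *Under the hypotheses of Theorem 3.2, let $\rho>0$ and the indices of the next two corrections be given. There is $\tau>0$ with the following property. For each $\tau$-trap of radius $\rho$ there is $\rho'\in(0,\rho/2]$ such that, for every $\tau'>0$, two allowed corrections supported in its ball lead, by two regular steps, to a $\tau'$-trap of radius $\rho'$. The two new iterates and the new ball lie in the old ball. The corrected function has no stationary point in the new ball.*

*Proof.* Use coordinates in which $A=I$. Norms change by bounded factors, since the eigenvalues of $A$ lie in $[\frac12,\frac32]$.

Let $\sigma_0<1$ be small in terms of $\rho$, $c_1$, $c_2$ and the allowed size of the first correction, and put $\tau=\sigma_0^2$. Given the trap, put $\omega=\eta z\neq0$ and choose $\sigma\in[\sigma_0,2\sigma_0]$ with

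$$\sigma^2(z-2\omega)\ne\omega^3. \tag{3.3}$$

We then choose a small $\kappa>0$, and last a small $\varepsilon>0$. Constants in estimates involving $\kappa$ or $\varepsilon$ may depend on the trap and on $\sigma$. They do not depend on the choices made by the rule or the line search. The two new stages carry the subscripts 1 and 2.

*The first step.* The unit step $s=-Hg$ has $|s|\ge\rho$ and $\langle u,s\rangle=-\omega$. Since $\dim u^\perp\ge2$, there is a unit vector $w\perp u$ with $\langle w,s\rangle=-\sigma$. At $x_1=x+s$ apply (3.1) with $A'=A$ and

$$e=tw,\qquad t=(\sigma^2+\omega^2-\varepsilon)/\sigma\le2\sigma .$$

Use a cutoff that is supported in the ball and equals one on the concentric ball of radius $\rho/2$. This correction is allowed by the choice of $\sigma_0$. Now

$$y=s+tw,\qquad g_1=tw+(z-\omega)u .$$

We have $\langle g_1,s\rangle=O(\sigma^2)$ and $\langle g,s\rangle=-|s|^2+O(\sigma^2)$, with absolute constants. Also $f(x_1)-f(x)=\langle g,s\rangle+\frac12|s|^2$. So the unit step is accepted.

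The plane $U=\operatorname{span}\{u,w\}$ is invariant under $H$, and

$$\hat s=-\sigma w-\omega u,\qquad\hat y=\hat s+tw,\qquad b=\varepsilon,\qquad c=\sigma^2+\eta z^2,\qquad\langle g_1,\hat s\rangle=\varepsilon-c .$$

The step is therefore regular. The matrix $H_1$ is the identity on $U^\perp$, and on $U$ it equals

$$\hat s\hat s^T/\varepsilon+\delta u_1u_1^T,\qquad |u_1|=1,\quad u_1\perp\hat y,$$

where the rule chooses $\delta>0$.

Put $d=\hat s/|\hat s|$ and $\lambda=|\hat s|^2/\varepsilon+\delta$. As $\varepsilon\to0$, the vector $\hat y$ has a nonzero limit orthogonal to $d$. Thus $u_1\to\pm d$ and $\lambda\to\infty$. Uniformly in $\delta$,

$$H_1|_U=\lambda\,(dd^T+o(1)),\qquad \det H_1=\delta\varepsilon/|\hat y|^2=O(\lambda\varepsilon). \tag{3.4}$$

*The second step.* The direction $-H_1g_1$ lies in $U$ and, after normalization, tends to $d$. The distance to the minimizer on the search ray tends to $l=c/|\hat s|\le2\sigma$. The function is convex, and it has Hessian $I$ within distance $\rho/2$ of $x_1$. Hence (2.6) forces the line search to return

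$$s_1=\theta l\,d+o(1)\in U,\qquad 1-c_2\le\theta\le2. \tag{3.5}$$

Let $x_2=x_1+s_1$, and let $h$ be a unit vector orthogonal to $U$. We shall arrange that $y_1=s_1+\kappa h$.

Put $\beta=-t/(t-\sigma)$, which has a finite nonzero limit. The matrix $G=I+\beta ww^T$ is a $U$-update of $H$, so $G-H_1$ is a multiple of $u_1u_1^T$. By (2.5), the next plane is

$$U_1=\operatorname{span}\{u_1,v'\},\qquad v'=s_1-Gy_1=-\beta\langle w,s_1\rangle w-\kappa h .$$

The matrix $G'=G+v'v'^T/\langle v',y_1\rangle$ is a $U_1$-update of $H_1$. It equals $I$ when $\kappa=0$, and $\langle w,s_1\rangle$ is bounded away from zero. Therefore $G'=I+O(\kappa)$, uniformly for small $\varepsilon$. In particular $G'$ is positive definite, and the second step is regular.

Apply (3.1) at $x_2$ with $e=\kappa h$ and $A'=G'^{-1}$. Use a cutoff, independent of $\kappa$ and $\varepsilon$, that equals one on a convex neighborhood $\Omega$ of the segment

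$$\{x_1+\theta l\,d:\ 1-c_2\le\theta\le2\}.$$

Let its support lie within distance $\rho/2$ of $x_1$ and exclude $x_1$. For small $\kappa$ the correction is allowed.

Since $h\perp s_1$ and $A's_1=s_1+\kappa h$, the correction vanishes identically on the line through $x_1$ and $x_2$. So it does not alter the result of the line search. We now freeze that line.

*The new matrix.* By Lemma 2.2, $H_2=A'^{-1}-(1-\eta')u_2u_2^T$ with $\langle u_2,A'u_2\rangle=1$. By (3.4) and (3.5),

$$\langle s_1,B_1s_1\rangle=\frac{\langle g_1,s_1\rangle^2}{\langle g_1,H_1g_1\rangle}=O(1/\lambda),$$

while $\langle s_1,y_1\rangle=|s_1|^2$ is bounded away from zero. Thus (2.1) shows that the ratio $c/b$ for the second step is $O(1/\lambda)$. The hypothesis on the rule and (3.4) now give

$$\eta'=\det(A'H_2)=O(\varepsilon). \tag{3.6}$$

As $\kappa,\varepsilon\to0$, we have $U_1\to U$ and $u_2\to\pm(\sigma u-\omega w)/|\hat s|$, which is orthogonal to $d$. Since $u_2\perp y_1$,

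$$z'=\langle u_2,g_2\rangle=\langle u_2,g_1\rangle\to\pm\frac{\sigma^2(z-2\omega)-\omega^3}{\sigma|\hat s|}\ne0 \tag{3.7}$$

by (3.3).

*The new ball.* In the same limit, the center $x_2-H_2g_2$ tends to $x_1+l\,d$, an interior point of $\Omega$. We must show that it stays away from the frozen line. Put

$$\psi=h+\zeta\hat y,\qquad \zeta=\frac{\kappa}{t\langle w,s_1\rangle}.$$

Then $\psi$ is orthogonal to $u_1$ and $v'$, so $H_2\psi=H_1\psi=h+\zeta\hat s$.

Let $\varepsilon\to0$ with $\kappa$ fixed. By (3.5), $\zeta=-\kappa/(\theta c)+o(1)$ and $\langle g_2,\hat s\rangle=(\theta-1)c+o(1)$. Therefore

$$\langle\psi,H_2g_2\rangle=\kappa+\zeta\langle g_2,\hat s\rangle=\kappa/\theta+o(1),\qquad\langle\psi,s_1\rangle=o(1).$$

Since $|\psi|=1+O(\kappa)$, the center has distance at least $\kappa/4$ from the line.

Take $\rho'=\kappa/8$. For small $\kappa$, and all sufficiently small $\varepsilon$, the new ball lies in $\Omega$ and misses the frozen set. The gradient at its center is $(1-\eta')z'A'u_2$, so by (3.7) it contains no stationary point. Finally, (3.6) gives $\eta'(|z'|+z'^2)\le\tau'$ for small $\varepsilon$. ∎

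*Proof of Theorem 3.2.* The initial unit step leads to the origin. Apply (3.2) there with $e=tx_0+t'w$, where $w$ is a unit vector orthogonal to $x_0$ and $0<t'\ll t\ll1$. The step is accepted, the correction is allowed, and $\eta\le2K$.

The new $u$ is parallel to $(1-t)w+t'x_0/|x_0|^2$. Hence $z=\langle u,x_0\rangle$ is nonzero, and tends to zero with $t'$. The next center tends to $-tx_0/(1-t)$. So, with $t$ fixed, we obtain $\tau$-traps of one fixed radius for every $\tau>0$.

Now apply Lemma 3.3 repeatedly, each time taking as $\tau'$ the tolerance required for the radius $\rho'$. The balls are nested and their radii tend to zero. The iterates therefore converge to a point of the second ball.

After the first application of the lemma, the minimizer of the present function lies outside that ball. All later corrections vanish near it, so it is also the unique minimizer of $f$. ∎

Both $n\ge3$ and the inexactness of the steps are needed. For $n=2$ a regular step has $U=R^2$. With exact line searches, $\bar H\bar g$ lies in $U\cap y^\perp$, so $u$ stays parallel to $Hg$. In either case $\hat s=s$ and $\hat y=y$, and a regular restricted BFGS run is an ordinary BFGS run.

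A rule that violates the hypothesis of Theorem 3.2 might undo the damage in (3.6). The next result shows that no rule gives an analog of Powell's global convergence theorem.

**THEOREM 3.4.** *Let any rule and any positive numbers $\tau_0,\tau_1,\dots$ be given. There are a nearly quadratic $f$ and step lengths, satisfying (2.6) and*

$$|\langle g_{k+1},s_k\rangle|\le\tau_k|\langle g_k,s_k\rangle|, \tag{3.8}$$

*for which Davidon's method has an infinite regular run converging to a point where $\nabla f\ne0$.*

*Proof.* We first use two steps to make $u$ orthogonal to $g$.

Take the unit step and apply (3.2) with $e=t(x_0+w)$, where $w$ is a unit vector orthogonal to $x_0$ and $t$ is small. The function is then quadratic on a ball that contains the new level set. In coordinates where its Hessian there is $I$,

$$H=I+\gamma uu^T,\qquad |u|=1,\qquad g=g'+zu,\qquad g'\perp u,$$

with $g'\ne0$ and $z\ne0$. By changing $A'^{-1}$ by a small multiple of $uu^T$, we may assume that $\gamma\ne0$.

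Let the next step $s=-\alpha Hg$ minimize the present function on its ray. Choose a small nonzero $e\perp u$ with

$$|e|^2+\alpha\gamma\langle e,g'\rangle=0 .$$

This is possible because the equation describes a sphere through the origin in $u^\perp$, and $\dim u^\perp\ge2$. Apply (3.2), with a cutoff that equals one near the new level set and vanishes near the earlier iterates. The vector $\bar u$ is parallel to $\langle e,y\rangle u-\langle u,y\rangle e$, whose scalar product with $g$ is

$$z\,(|e|^2+\alpha\gamma\langle e,g'\rangle)=0 .$$

Hence $\langle\bar u,\bar g\rangle=0$. Also $\bar g\ne0$, because $s$ is not parallel to $g$. Both steps satisfy (2.6) and (3.8) if the corrections are small enough, and the new stage is prepared.

Again normalize the local Hessian to $I$, and choose a plane $\Pi\perp u$ containing $g$. From now on, the polynomials in (3.1) will depend only on the coordinates in $\Pi$. Then $g,s,y,v$ remain in $\Pi$, and $u$ keeps its direction. Every $U$-update is the SR1 update plus a multiple of $uu^T$, so the rule has no further influence on the iterates. A step is regular if $v\ne0$ and the SR1 update is positive definite. We may therefore work in $\Pi$.

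At each stage we shall have, in coordinates where $A=I$,

$$H=\operatorname{diag}(1,\eta),\qquad g=(\ell,z),\qquad \ell>0 .$$

Initially $\eta=1$ and $z=0$. At later stages $z\ne0$ and $\eta$ is small.

Choose $\alpha<1$ with $1-\alpha<\frac12\min(\tau_k,c_2)$ and $(1-\alpha)\ell<\rho/8$. Put $s=-\alpha(\ell,\eta z)$ and $y=s+e$, where

$$e=\left(-\frac{\varepsilon+\alpha^2\eta(1-\eta)z^2}{\alpha\ell},\ \kappa\right).$$

Here $\kappa$ is small and positive at the first of these steps, and is zero afterwards. Choose a symmetric $A'=I+O(|e|/|s|)$ with $A's=y$. Use a cutoff that is supported in the ball and equals one on the concentric ball of half the radius.

The residual $r=y-Bs=e+(0,\alpha(1-\eta)z)$ satisfies $\langle r,s\rangle=\varepsilon$, and has a nonzero limit as $\varepsilon\to0$. Thus $\bar B=B+rr^T/\varepsilon$ is positive definite, and $\det\bar H\to0$.

In $A'$-orthonormal coordinates with first axis along $-s$, the secant equation gives $\bar H=\operatorname{diag}(1,\eta')$, where $\eta'\to0$. Write $\bar g=(\ell',z')$. At the first step, $z'$ has a nonzero limit as $\varepsilon\to0$, because $y$ is not parallel to $g$.

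Now let $(\kappa,\varepsilon)$ tend to zero at the first step, or $(\eta,\varepsilon)$ at a later one. The correction tends to zero, $\ell'\to(1-\alpha)\ell$, $|z'|\to|z|$, and the distance between the old and new centers tends to zero. So (2.6) and (3.8) hold, and the next stage is prepared with radius $(1-\alpha)\ell/4$.

The smallness required of $\eta$ is locally uniform in $\ell>0$ and $z\ne0$. At each step we can therefore take $\varepsilon$ so small that the following step is possible and reduces $|z|$ by a fraction at most $2^{-k}$. The balls are nested and shrink to a point, while $|z|$, and hence $|g|$, stays bounded away from zero. ∎

The second half of the proof also shows that the SR1 method in two variables can fail in the same way, although all its matrices are positive definite.

## 4. Rates of Convergence.

In the preceding examples the matrices degenerate. We now show that this is the only obstacle to fast convergence. Throughout this section

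$$\mu I\preceq\nabla^2f\preceq LI,\quad\mu>0,\qquad\text{and }\nabla^2f\text{ is Lipschitz}. \tag{4.1}$$

The minimizer is denoted by $x^*$.

**THEOREM 4.1.** *Assume (4.1). Consider an infinite run of Davidon's method with a standard line search, in which $H_k$ and $H_k^{-1}$ are bounded.*

(i) *If the updates are in the convex class, there is $C$ such that $|x_k-x^*|\le\exp(-k^2/C)$ for all large $k$.*

(ii) *If the updates are optimally conditioned, there are an integer $m_0$ and $\vartheta>0$ such that $|x_{k+m_0}-x^*|\le|x_k-x^*|^{1+\vartheta}$ for all large $k$.*

We assume neither linear independence of the steps nor a lower bound on the denominators. The approximate retention of old secant equations is an idea from the SR1 analyses of Conn, Gould and Toint (1991) and Khalfan, Byrd and Schnabel (1993). Here they are retained only modulo $u_k$, and the remaining error decides the rate.

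*Proof.* Take coordinates with $x^*=0$ and $\nabla^2f(0)=I$. The letter $C$ denotes constants depending on $f$, $n$, $c_1$, $c_2$ and the bounds on the matrices.

By (2.6) and (4.1), $\alpha_k$ is bounded above and below. The norms of $s_k,y_k,g_k,x_k$ are therefore comparable, and $f(x_k)-f(0)$ decreases by a fixed fraction at each step. Hence, for some $\varrho<1$,

$$|x_{k+j}|\le C\varrho^j|x_k|,\qquad |y_k-s_k|\le C|x_k|^2 . \tag{4.2}$$

Put $\delta_k=|v_k|/|y_k|$. The direction $d=-H_kg_k$ satisfies $|x_k+d|\le C(\delta_k+|x_k|)|x_k|$. If $\delta_k$ and $|x_k|$ are small, the unit step is therefore accepted, and then $g_{k+1}=-B_kv_k$. Thus, for large $k$,

$$|x_{k+1}|\le C\delta_k|x_k|,\qquad\text{and}\qquad \delta_k\ge1/C\ \text{ if }\alpha_k\ne1. \tag{4.3}$$

Fix a small $\vartheta>0$. Let $k_0$ be large and put $\nu=|x_{k_0}|$. Call the steps $k_0,\dots,k_0+m-1$ a *slow stretch* if $|x_{k_0+m}|\ge\nu^{1+\vartheta}$. We shall prove that

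$$m\le C\sqrt{\log(1/\nu)}\ \text{ in case (i)},\qquad m\le C\ \text{ in case (ii)}. \tag{4.4}$$

By (4.2), $m\le C\vartheta\log(1/\nu)$. By (4.3), for any consecutive steps in the stretch,

$$\prod_k(C/\delta_k)\le\nu^{-C\vartheta}. \tag{4.5}$$

Call a quantity *negligible* if its size is at most $\nu^{1/2-C\vartheta}$, and *appreciable* if its size is at least $\nu^{C\vartheta}$. Write $\doteq$ for equality up to a negligible error. Only finitely many constants occur in these exponents, and none depends on $\vartheta$. So, for small $\vartheta$, every negligible quantity below is of smaller order than every appreciable one. Each $\delta_k$ in the stretch is appreciable.

*Old secant equations.* Put $F_k=H_k-I$ and $\tilde y_k=y_k/|y_k|$, and define the seminorm

$$q_k(w)=\operatorname{dist}(F_kw,\ \operatorname{span}\{u_k\}).$$

A unit vector $\xi\perp u_{k+1}$ can be written as $\xi'+t\tilde y_k$ with $\xi'\in U_k^\perp$. Then $(H_{k+1}-H_k)\xi=tv_k/|y_k|$, so $|t|$ and $|\xi'|$ are at most $C/\delta_k$. Moreover $F_{k+1}\xi'=F_k\xi'$, $\xi'\perp u_k$, and $|F_{k+1}\tilde y_k|\le C\nu$. By symmetry,

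$$q_{k+1}(w)\le(C/\delta_k)\,(q_k(w)+\nu|w|),\qquad q_{k+1}(\tilde y_k)\le C\nu .$$

With (4.5), this gives

$$q_k(\tilde y_j)\le\nu^{1-C\vartheta}\qquad(k_0\le j<k\le k_0+m). \tag{4.6}$$

Let $\Sigma_k=\nu^2I+\sum_{k_0\le j<k}\tilde y_j\tilde y_j^T$. Over the stretch, $\det\Sigma_k$ grows by a factor at most $\nu^{-3n}$. So there is a block of $m'=\lfloor m/(3n)\rfloor$ consecutive steps, beginning at some $k_1$, over which it grows by a factor at most $\nu^{-1}$.

For $j$ in the block it follows that $\langle\tilde y_j,\Sigma_{k_1}^{-1}\tilde y_j\rangle\le\nu^{-1}$. Hence

$$\tilde y_j=\sum_{k_0\le i<k_1}t_i\tilde y_i+\nu\xi\qquad\text{with}\qquad\sum_it_i^2+|\xi|^2\le\nu^{-1}.$$

By (4.6),

$$q_k(\tilde y_j)\doteq0\qquad\text{for all }j,k\text{ in the block}. \tag{4.7}$$

Since $v_k/|y_k|\doteq-F_k\tilde y_k$ is appreciable, $u_k\ne0$. Normalize $|u_k|=1$. Then $v_k/|v_k|\doteq\pm u_k$.

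*Reduction to an error of rank one.* Discard the last $p$ steps of the block, where $p$ is a large constant. For a remaining $k$, put

$$w=y_k-\alpha_k\sum_{j=k}^{k+p-1}y_j=-B_kv_k-\alpha_kg_{k+p}.$$

By (4.2) and (4.3), the last term has norm at most $C\varrho^p|B_kv_k|$. Choose $p$ so large that $\tilde w=w/|w|$ is close to $\pm B_ku_k/|B_ku_k|$. Then $\langle u_k,\tilde w\rangle$ and $\langle B_ku_k,\tilde w\rangle$ have the same sign, and their sizes lie between $1/C$ and $C$.

By (4.7), $F_k\tilde w\doteq\gamma_k\langle u_k,\tilde w\rangle u_k$ for a bounded number $\gamma_k$. Also $F_k\tilde y_j$ is a multiple of $u_k$, up to a negligible error. The identity $\langle\tilde w,F_k\tilde y_j\rangle=\langle F_k\tilde w,\tilde y_j\rangle$ determines this multiple as $\gamma_k\langle u_k,\tilde y_j\rangle$. So $G_k=H_k-\gamma_ku_ku_k^T$ satisfies

$$G_k\tilde w\doteq\tilde w,\qquad G_k\tilde y_j\doteq\tilde y_j\doteq s_j/|y_j|\quad\text{for all }j\text{ in the block}. \tag{4.8}$$

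In particular $\delta_k\doteq|\gamma_k\langle u_k,\tilde y_k\rangle|$, so both $\gamma_k$ and $\langle u_k,\tilde y_k\rangle$ are appreciable.

Put $\Gamma=\gamma_k\langle u_k,B_ku_k\rangle$. Then $G_kB_ku_k=(1-\Gamma)u_k$. Taking the scalar product with $\tilde w$ shows that $1/C\le1-\Gamma\le C$. The other eigenvalues of $G_kB_k$ equal one, so $G_k$ is bounded and uniformly positive definite.

The symmetric matrix $H_{k+1}-G_k$ has its range in $U_k$ and sends $\tilde y_k$ to a negligible vector. The projection of $\tilde y_k$ onto $U_k$ is appreciable and orthogonal to $u_{k+1}$. Hence $H_{k+1}-G_k$, and so also $G_{k+1}-G_k$, is a multiple of $u_{k+1}u_{k+1}^T$ up to a negligible error. Applying $G_{k+1}-G_k$ to $\tilde y_{k+1}$ and using (4.8) gives $G_{k+1}\doteq G_k$.

The block has logarithmic length, so $G_k\doteq G_{k_1}$ throughout. Make the bounded change of variables that turns $G_{k_1}$ into $I$, and renormalize $u_k$, $\gamma_k$ and $\tilde y_k$. We obtain

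$$H_k\doteq I+\gamma_ku_ku_k^T,\qquad s_k/|y_k|\doteq\tilde y_k,\qquad 1/C\le1+\gamma_k\le C .$$

*Decay of $\gamma_k$.* Put $S_k=1-\langle u_k,u_{k+1}\rangle^2\ge\langle u_k,\tilde y_k\rangle^2$. All denominators in the proof of Lemma 2.3(iii) are appreciable, so (2.3) and (2.4) hold up to negligible errors. The branch in (2.2) can differ from the predicted one only when $1-2S_k\doteq0$, and then the two branches agree up to a negligible error. In both cases of the theorem, therefore,

$$|\gamma_{k+1}|\le(1-S_k/C)|\gamma_k|. \tag{4.9}$$

If $\alpha_k\ne1$, then $S_k\ge1/C$ by (4.3).

If $\alpha_k=1$, then $g_{k+1}=-B_kv_k$ has direction $\pm u_k$, up to a negligible error. So $s_{k+1}$ has direction $\pm(u_k+\gamma_{k+1}\langle u_k,u_{k+1}\rangle u_{k+1})$, up to a negligible error. This gives

$$S_{k+1}\ge\langle u_{k+1},\tilde y_{k+1}\rangle^2\doteq\frac{(1+\gamma_{k+1})^2(1-S_k)}{S_k+(1+\gamma_{k+1})^2(1-S_k)} . \tag{4.10}$$

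Thus $\max(S_k,S_{k+1})\ge1/C$ in every case, and by (4.9) $|\gamma_k|$ decreases geometrically along the block.

By (4.3), $|x_{k+1}|\le C|\gamma_k||x_k|$. Multiplying these inequalities gives

$$\nu^\vartheta\le C^{m'+1}\exp(-m'^2/C),$$

which proves the first bound in (4.4).

In case (ii), after a bounded number of steps in the block, $|\gamma_k|$ is below any prescribed constant, and then $\alpha_k=1$. Suppose that the block continues for two more steps. Since $\gamma_{k+1}$ and $\gamma_{k+2}$ are appreciable, (2.4) gives

$$1-2S_k\ge\frac{|\gamma_{k+1}|}{2|\gamma_k|},\qquad S_{k+1}<\frac12 .$$

But (4.10) gives

$$S_{k+1}\ge1-S_k-C|\gamma_{k+1}|\ge\frac12+|\gamma_{k+1}|\left(\frac1{4|\gamma_k|}-C\right)>\frac12 .$$

This contradiction bounds $m'$ and completes the proof of (4.4).

Assertion (ii) follows at once; a slight decrease of $\vartheta$ absorbs the change of coordinates. For (i), the quantity $T=\log(1/|x_k|)$ is multiplied by at least $1+\vartheta$ within $C\sqrt T$ steps. Summing a geometric series shows that it reaches a given level $T$ within $O(\sqrt T)$ steps. Together with (4.2), this proves (i). ∎

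The boundedness hypothesis can be enforced without losing these rates. The *restarted method* begins with $H=I/L$ and $u=Hg$. It begins again in the same way, at the new point, whenever no positive definite update exists or the selected update violates

$$\bar H\preceq(2/\mu)I,\qquad\det\bar H\ge L^{-n}. \tag{4.11}$$

**COROLLARY 4.2.** *Assume (4.1), and use a standard line search and updates that are all in the convex class or all optimally conditioned. From every starting point, the restarted method either reaches $x^*$ or satisfies the corresponding conclusion of Theorem 4.1. If $f$ is quadratic, it never restarts, and it reaches $x^*$ in at most $n+1$ steps.*

*Proof.* By (4.11) the matrices and their inverses are bounded, so (4.2), (4.3) and (4.5) hold. We show that a slow stretch contains at most one restart. The proof of (4.4) then applies to the longer of its two parts.

In the coordinates where $\nabla^2f(x^*)=I$, a restart gives $H\preceq I$. Suppose that $H_k\preceq(1+\xi_k)I$ with $\xi_k\ge0$ negligible, and put $P=(1+\xi_k)I-H_k\succeq0$. Then

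$$v_k/|y_k|=P\tilde y_k+O(\xi_k+\nu),\qquad\langle\tilde y_k,P\tilde y_k\rangle\ge|P\tilde y_k|^2/C\ge\delta_k^2/C .$$

Hence $b-a=\langle v_k,y_k\rangle>0$. So the SR1 update is positive definite, and $b>0$.

The SR1 update differs by at most $C\delta_k^{-2}(\xi_k+\nu)$ from

$$H_k+\frac{P\tilde y_k\tilde y_k^TP}{\langle\tilde y_k,P\tilde y_k\rangle}\preceq H_k+P .$$

By Lemmas 2.2 and 2.3(ii), the selected update is no larger than the SR1 update and has $D>1$. We may therefore take $\xi_{k+1}=C\delta_k^{-2}(\xi_k+\nu)$. Starting from zero, this stays negligible by (4.5). So (4.11) holds for the rest of the stretch.

On a quadratic, the same calculation with $\xi_k=\nu=0$ shows that no restart occurs. The rest is Davidon's termination argument. The subspace $\ker F_k\cap u_k^\perp$ is orthogonal to $v_k=-F_ks_k$, so it is contained in the next such subspace. The latter also contains $s_k$. The dimension thus grows whenever $v_k\ne0$, so $v_k=0$ for some $k\le n$. That step is the Newton step. ∎

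Finally we show that the difference between the two parts of Theorem 4.1 is real.

**THEOREM 4.3.** *Let $n\ge3$, and let a standard line search and a rule in the convex class be given. There is a nearly quadratic $f$ on which Davidon's method, with $H_0=I$, has an infinite regular run with unit steps, with $H_k$ and $H_k^{-1}$ bounded, and with $|x_k-x^*|\ge\exp(-Ck^2)$ for some $C$ and all $k\ge1$.*

*Proof.* We maintain prepared stages at which, in coordinates where $A=I$, the radius is $|g|/2$ and

$$H=I+\gamma uu^T,\qquad |u|=1,\qquad 0<|\gamma|\le\gamma_0,\qquad 0.4\le|\langle u,g\rangle|/|g|\le0.6 .$$

Here $\gamma_0$ is a small constant.

To start, apply (3.2) at the origin with $e=t(\sqrt3\,x_0/|x_0|+w)$, where $w$ is a unit vector orthogonal to $x_0$. As $t\to0$, we have $u\to\pm w$ and $\gamma\to0$. If necessary, change $A'^{-1}$ by a small multiple of $uu^T$ to make $\gamma\ne0$.

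At such a stage let $s=-Hg$. The projection of $u$ onto $s^\perp$ has length greater than $\frac12$, and $\dim s^\perp\ge2$. So there is a unit vector $u'\perp s$ with $\langle u,u'\rangle=\frac12$. Apply (3.2) with $e=\kappa u'$, using a cutoff that is supported in the ball and equals one on the concentric ball of half the radius.

As $\kappa\to0$,

$$\bar u\to\pm u',\qquad \bar g\to-\gamma\langle u,g\rangle u,$$

and (2.3) holds in the limit with $S=\frac34$. For small $\kappa$, therefore, the correction is allowed, the unit step is accepted, and the next stage has the same form. With each gradient measured in its own coordinates,

$$\tfrac15\le\bar\gamma/\gamma\le\tfrac13,\qquad \tfrac13|\gamma|\le|\bar g|/|g|\le|\gamma| .$$

Multiplying these inequalities gives $|g_k|\ge\exp(-Ck^2)$, and $|x_k-x^*|$ is comparable with $|g_k|$. ∎

## 5. Summary and Conclusions.

A least change property within Davidon's subspace does not carry with it the convergence theory of the unrestricted updates. For $n\ge3$ the restricted BFGS method can fail on functions where the ordinary BFGS method converges superlinearly, and no rule for the free parameter is safe under all Wolfe steps. This supports Schnabel's doubt about the subspace. Since $x_0$ and $\varepsilon_0$ in Theorem 3.2 may be arbitrarily small, the methods it covers have no radius of local convergence that depends only on the usual bounds on $f$.

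When the Hessian is Lipschitz and the matrices and their inverses are kept bounded, the restriction does give fast convergence. Here the comparison favors Davidon's choice of update. After the old secant equations have been absorbed, an error of rank one remains. The restricted BFGS and DFP updates may reduce it only geometrically, whereas the rank-one branch of optimal conditioning removes it.

These results have limits. The counterexamples are finely tuned, assume exact arithmetic, and concern the method without the numerical tolerances of an implementation. We do not claim that failure is typical. The constants in Section 4 are not explicit, so the rates do not predict which update is faster at moderate accuracy. Nor have we analyzed Schnabel's alternative subspace, built from several past steps.
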